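\documentclass{autart}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{natbib}

\newcommand{\x}{\mathbf{x}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\boldb}{\bm{\beta}}
\newcommand{\boldg}{\bm{\gamma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Nt}{N_{\mathrm{typ}}}
\newcommand{\Na}{N_{\mathrm{all}}}
\newcommand{\kt}{\kappa_{\mathrm{typ}}}
\newcommand{\ka}{\kappa_{\mathrm{all}}}
\DeclareMathOperator{\rk}{rk}
\newtheorem{rmk}[thm]{Remark}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{The Number of Samples per Agent Needed for Eigenvalue Estimation in Multiagent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hayhoe, Barreras and Preciado recover the observable eigenvalues of a network of $n$ identical, known linear agents from $2n$ exact samples of one scalar output. Their agents are coupled through the identity matrix. We ask how many samples per agent are needed for an arbitrary coupling matrix $B$. In discrete time, if almost every network of each size can be recovered, we prove that this number converges as $n\to\infty$. The limit is rational when $B$ is diagonalizable, invertible or of rank one. In general it is not: every real number $\kappa\geq2$ that is computable in logarithmic space, such as $\pi$, is the limit for an agent with integer entries. If every network has to be recovered, the limit may not exist. We prove that a real number $\kappa\geq4$ is then the upper limit for some agent with rational entries if and only if it is the upper limit of a computable sequence of rationals. In continuous time, by contrast, $2n$ samples at a generic period determine the eigenvalues of almost every network locally, for any nondegenerate agent.
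\end{abstract}

\begin{keyword}
Multiagent networks; eigenvalue estimation; spectral identification; sample complexity; undecidability
\end{keyword}

\end{frontmatter}

\section{Introduction}

The eigenvalues of a graph matrix govern consensus, synchronization and spreading in a network of dynamical agents. When the graph is unknown, one would like to infer them from a short record of a single output. That output also depends on the dynamics of each agent and on the way in which an agent uses the states of its neighbors. In the standard linear model the state matrix is $I_n\otimes A+G\otimes B$, where $G$ is the $n\times n$ graph matrix and the $d\times d$ matrices $A$ and $B$ describe the agent and its coupling.

\citet{Hayhoe20} studied this problem for $B=I_d$. They showed that, for every weighted directed graph, $2n$ discrete-time samples determine the observable eigenvalues of $G$, under a nonvanishing condition on the agent. This is two samples per agent, whereas identifying an unstructured system of the same order would take $2d$ per agent. Other couplings have been treated by way of the spectrum of the whole state matrix. \citet{Mauroy17} recover the eigenvalues of $G$ from that spectrum when $B$ has rank one, and \citet{Gulina22} do so when the traces of the powers of $B$ are nonzero. To our knowledge, it has not been asked how the number of samples per agent depends on the coupling.

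This paper answers that question. We keep the model of \citet{Hayhoe20}, with exact samples and a known agent, and let $B$ be arbitrary. One might expect a small list of possible rates, determined by ranks and relative degrees. Our results in discrete time are as follows.
\begin{itemize}
\item We characterize the agents for which $2n$ samples suffice (Theorem~\ref{thm:2n}).
\item For recovery of \emph{almost every} network, the number of samples per agent has a limit whenever recovery is possible for all $n$. The limit is rational for diagonalizable, invertible and rank-one couplings (Theorem~\ref{thm:limit}). For general couplings it can be any log-space computable number $\kappa\geq2$ (Theorem~\ref{thm:pi}). For instance, there is an agent with integer entries for which $(\pi+o(1))n$ samples are necessary and sufficient.
\item For recovery of \emph{every} network, there may be no limit. We determine exactly which numbers in $[4,\infty)$ are upper limits for agents with rational entries (Theorem~\ref{thm:all}). They include noncomputable numbers, and all of them occur for agents for which $2n+2$ samples suffice almost everywhere.
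\end{itemize}

Several of our tools come from other fields. The reduction of generic recovery to a rank is the classical identifiability of secant varieties of curves \citep{Chiantini06}. Our proof that this rank has a growth rate adapts the use of F{\o}lner sets in \citet{Elek03} to matrices whose columns spread over several scales. The encoding of counter machines by piecewise affine maps is due to \citet{Minsky67} and \citet{Conway72}, and \citet{Berg94} turned such a map into a linear functional equation. \citet{Grabowski14} used machines to produce irrational kernel dimensions in group rings. Theorem~\ref{thm:all} is modeled on the theorem of \citet{Becher16} on irrationality exponents of computable numbers, and uses the same lacunary series \citep{Bugeaud08}. The additional difficulty here is that the series has to be generated by a fixed linear system, which has no hidden space in which to compute.

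Section~\ref{sec:bg} fixes the model and Section~\ref{sec:2n} treats the case of $2n$ samples. Section~\ref{sec:dt} contains the main results. Continuous time is considered in Section~\ref{sec:ct}, examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:conc} lists what remains open. The longer proofs are in the appendix.

\section{Background and Notation}\label{sec:bg}

\begin{table}[ht]
\centering
\begin{tabular}{c|l}
Symbol & Meaning\\
\hline
$\mathbb{N}$ & nonnegative integers\\
$n$, $d$ & number of agents, states per agent\\
$\sigma_j$ & moment $\cv^\intercal G^j\x_0$\\
$F_\sigma(z)$ & series $\sum_{j\geq0}\sigma_jz^{-j-1}$\\
$\langle\sigma,p\rangle$ & $\sum_ja_j\sigma_j$, for $p=\sum_ja_j\lambda^j$\\
$p_k(\lambda)$ & $\boldg^\intercal(A+\lambda B)^k\boldb$\\
$\cP_N$, $h(N)$ & span of $p_0,\ldots,p_{N-1}$, its dimension\\
$\deg$ & largest exponent in a polynomial or series
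\end{tabular}
\end{table}

An \emph{agent} is a known tuple $(A,B,\boldb,\boldg)$ with $A,B\in\mathbb{R}^{d\times d}$ and $\boldb,\boldg\in\mathbb{R}^d$. A \emph{network} of size $n$ is an unknown triple $(G,\cv,\x_0)$ with $G\in\mathbb{R}^{n\times n}$ and $\cv,\x_0\in\mathbb{R}^n$. The dynamics are
\begin{align}\label{eq:sys}
\begin{split}
\x[k+1]&=(I_n\otimes A+G\otimes B)\x[k],\quad \x[0]=\x_0\otimes\boldb,\\
y[k]&=(\cv\otimes\boldg)^\intercal\x[k].
\end{split}
\end{align}
Expanding the $k$-th power of the state matrix gives
\begin{equation}\label{eq:y}
y[k]=\cv^\intercal p_k(G)\x_0=\langle\sigma,p_k\rangle,\qquad \deg p_k\leq k.
\end{equation}
The series $F_\sigma(z)=\cv^\intercal(zI_n-G)^{-1}\x_0$ of networks of size $n$ are exactly the strictly proper real rational functions with denominator of degree at most $n$. The \emph{observable eigenvalues} are the poles of $F_\sigma$, with multiplicities. They can be computed from $\sigma_0,\ldots,\sigma_{2n-1}$ by solving a Hankel system \citep{Hayhoe20}.

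We say that $N$ samples \emph{identify} a network if all networks of the same size with the same $y[0],\ldots,y[N-1]$ have the same observable eigenvalues. Let $\Na(n)$ be the least $N$ that identifies every network of size $n$. Let $\Nt(n)$ be the least $N$ that identifies Lebesgue-almost every one. Either number may be infinite. If it is finite, then it is at most $2nd$, because the difference of two outputs obeys a linear recurrence of order $2nd$.

\section{Couplings That Need Only $2n$ Samples}\label{sec:2n}

We first relate $\Nt$ to the rank $h$. Call an agent \emph{informative} if $h$ is unbounded and the ratios of the nonzero $p_k$ generate the field $\mathbb{R}(\lambda)$.

\begin{lem}\label{lem:rank}
\emph{(a)} If $h(N)<2n$, then $N<\Nt(n)$.

\emph{(b)} If $h(N)>2n$ and the ratios of the nonzero elements of $\cP_N$ generate $\mathbb{R}(\lambda)$, then $N\geq\Nt(n)$.

\emph{(c)} If the agent is not informative, then $\Nt(n)=\infty$ for all large $n$.
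\end{lem}
\begin{pf}
See Appendix~\ref{app:rank}.
\end{pf}

Thus the informative agents are exactly those for which $\Nt(n)$ is always finite. For them,
\begin{equation}\label{eq:hN}
h(\Nt(n))\in\{2n,2n+1\}\quad\text{for all large }n.
\end{equation}

\begin{thm}\label{thm:2n}
For every agent and every $n\geq1$ we have $2n\leq\Nt(n)\leq\Na(n)$. Each of the equalities $\Nt(n)=2n$ and $\Na(n)=2n$ is equivalent to
\begin{equation}\label{eq:markov}
\boldg^\intercal B^k\boldb\neq0\quad\text{for }k=0,\ldots,2n-1.
\end{equation}
\end{thm}
\begin{pf}
The lower bound follows from $h(N)\leq N$. By~\eqref{eq:y}, the first $2n$ samples are obtained from the first $2n$ moments by a triangular matrix with diagonal entries $\boldg^\intercal B^k\boldb$. Under~\eqref{eq:markov} we invert it and obtain the moments. Otherwise $h(2n)<2n$, and Lemma~\ref{lem:rank}(a) applies. \qed
\end{pf}

For $B=I_d$, condition~\eqref{eq:markov} and the triangular inversion are those of \citet{Hayhoe20}. We now study what happens when the matrix is singular.

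\section{Sample Complexity for Discrete-Time Dynamics}\label{sec:dt}

\subsection{Recovery of Almost Every Network}

\begin{thm}\label{thm:limit}
For every informative agent, the limit
\[
\kt\coloneqq\lim_{n\to\infty}\Nt(n)/n
\]
exists and lies in $[2,2d]$. It is rational, and $\Nt(n)=\kt n+O(1)$, in each of the following cases:

\emph{(a)} $\rk B^2=\rk B$, which holds if $B$ is diagonalizable or invertible;

\emph{(b)} $B=\mathbf{u}\mathbf{w}^\intercal$ has rank one. Here $\kt=2r$, where $r\geq1$ is the least integer with $\mathbf{w}^\intercal A^{r-1}\mathbf{u}\neq0$.
\end{thm}
\begin{pf}
See Appendix~\ref{app:limit}.
\end{pf}

In general, the eigenvalues of $A+\lambda B$ grow like several different powers $\lambda^\alpha$. The sample $y[k]$ then links the moments near the several indices $\alpha k$. Whether a sample is redundant can depend on a long chain of such links, and a chain can carry out a computation.

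Call $\kappa>0$ \emph{log-space computable} if a Turing machine with work space $O(\log m)$, given $m$ in unary, prints in binary an integer within distance $1$ of $2^m\kappa$. Iterated sums, iterated products and quotients of integers are computable in logarithmic space \citep{Hesse02}. Hence this class is closed under $\kappa\mapsto2/\kappa$, and it contains $e$ and $\pi$, by the exponential series and Machin's formula.

\begin{thm}\label{thm:pi}
For every log-space computable $\kappa\geq2$, there is an informative agent with integer entries for which $\kt=\kappa$.
\end{thm}
\begin{pf}
See Appendix~\ref{app:pi}.
\end{pf}

\subsection{Recovery of Every Network}

Let $\ka\coloneqq\limsup_{n\to\infty}\Na(n)/n$. Call an agent \emph{lossy} if the $p_k$ do not span $\mathbb{R}[\lambda]$, so that some moment is not a fixed linear combination of samples.

\begin{thm}\label{thm:all}
\emph{(a)} Every lossy agent has $\ka\geq4$.

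\emph{(b)} A real number $\kappa\geq4$ equals $\ka$ for some agent with rational entries if and only if it is the upper limit of a computable sequence of rational numbers.

\emph{(c)} The agent in \emph{(b)} can be chosen lossy, with integer entries, with $\boldg^\intercal B^k\boldb=1$ for all $k\neq1$, with $\Nt(n)\leq2n+2$ for all $n$, and with $\Na(n)\leq4n+2$ for infinitely many $n$.
\end{thm}
\begin{pf}
See Appendix~\ref{app:all}.
\end{pf}

\begin{rmk}
The theorem lists all finite values of $\ka$ for lossy agents with rational entries. By (c), a failure of~\eqref{eq:markov} at a single index can produce any of them, while costing a typical network at most two extra samples. When $\kappa>4$, the ratio $\Na(n)/n$ of the agent in (c) has no limit.
\end{rmk}

\begin{cor}\label{cor:undec}
Given an informative agent with integer entries, it is undecidable whether $\kt=4$, and it is undecidable whether $\ka$ is finite.
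\end{cor}
\begin{pf}
See Appendix~\ref{app:undec}.
\end{pf}

\section{Continuous-Time Dynamics}\label{sec:ct}

Replace the state equation in~\eqref{eq:sys} by $\dot\x=(I_n\otimes A+G\otimes B)\x$, and sample with period $\tau>0$. Already for $B=I_d$, a nonreal eigenvalue is then visible only modulo $2\pi\mathrm{i}/\tau$, so we ask for local uniqueness. In this sense the rate does not depend on the coupling.

\begin{prop}\label{prop:ct}
Suppose that $h$ is unbounded. For all but countably many $\tau$, and for every $n$, almost every network of size $n$ has a neighborhood in which all networks with the same $y(\tau),y(2\tau),\ldots,y(2n\tau)$ have the same observable eigenvalues.
\end{prop}
\begin{pf}
See Appendix~\ref{app:ct}.
\end{pf}

\section{Examples}\label{sec:ex}

\emph{Double integrators.} Let $A=I_2+\mathbf{e}_1\mathbf{e}_2^\intercal$, $B=\mathbf{e}_2\mathbf{e}_1^\intercal$ and $\boldb=\boldg=\mathbf{e}_1$, so that the positions of the neighbors act on the velocity. Then $p_k=\sum_j\binom{k}{2j}\lambda^j$, and $\cP_N$ consists of all polynomials of degree less than $\lceil N/2\rceil$. Hence $\Nt(n)=\Na(n)=4n-1$.

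\emph{Rotational coupling.} Let $A=0$, let $B$ be the rotation of the plane by $\pi/m$ with $m\geq3$, and let $\boldb=\mathbf{e}_1$, $\boldg=\mathbf{e}_2$. Then $p_k=\sin(k\pi/m)\lambda^k$ and $\kt=2m/(m-1)$. Here $\ka=\infty$, since the directed ring of $m$ agents with $\cv=\x_0=\mathbf{e}_1$ has zero output.

\emph{One lost sample.} Put $q_0=0$. For $k\geq1$ put $q_k=\lambda^k-\lambda^{(k-2)/3}$ if $k\equiv2\pmod 3$, and $q_k=\lambda^k$ otherwise. There is an integer agent with $p_{2k}=\lambda^{2k}$ and $p_{2k+1}=\lambda q_k(\lambda^2-1)$. It has $\kt=2$ and $\ka=6$, by Lemma~\ref{lem:sparse} with $n_t=3^t$.

\section{Conclusion}\label{sec:conc}

For every informative agent, eigenvalue estimation in a typical discrete-time network has a well-defined cost in samples per agent. This cost is rational for the usual couplings and can be transcendental for others. The worst-case cost can be noncomputable. We have not characterized all values of $\kt$, or the values of $\ka$ below $4$. The agents in Theorems~\ref{thm:pi} and~\ref{thm:all} can have large dimension, and we do not know the least dimension in which an irrational rate occurs. Our bounds count exact samples; they do not address noise or the running time of the recovery.

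\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

Write $h=h(N)$, and let the entries of $\vv(\lambda)\in\mathbb{C}^h$ be a basis of $\cP_N$. If $G$ has simple eigenvalues $\lambda_i$, then $\sigma_j=\sum_i\omega_i\lambda_i^j$ for some weights $\omega_i$, and the first $N$ samples carry the same information as
\[
\Phi(\bm\omega,\bm\lambda)\coloneqq\sum_{i=1}^n\omega_i\vv(\lambda_i).
\]
We use the following fact.

(W) \emph{If the $h$ entries of $\vv$ are linearly independent entire functions and $\sum_im_i\leq h$, then the vectors $\vv^{(s)}(\lambda_i)$, $0\leq s<m_i$, are independent for generic $\bm\lambda$.}

Indeed, let all $\lambda_i$ tend to a point $\lambda_0$ at which the Wronskian is nonzero. The successive divided differences of $\vv$ lie in the span of these vectors and tend to the independent vectors $\vv^{(s)}(\lambda_0)/s!$, $s<\sum_im_i$.

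(a) Order the variables as $\omega_1,\lambda_1,\ldots,\omega_n,\lambda_n$. By (W), the derivatives of $\Phi$ in the first $h$ variables are independent at a generic real point, and $\lambda_n$ is not among these variables. By the implicit function theorem, every nearby real point lies on a curve along which $\Phi$ is constant and $\lambda_n$ varies. So a nonempty open set of networks is not identified.

(b) Since the ratios generate $\mathbb{R}(\lambda)$, we can write $\lambda=R_1(\vv(\lambda))/R_2(\vv(\lambda))$ with forms $R_1,R_2$ of equal degree. So, for all but finitely many $\lambda$, the vector $\vv(\mu)$ is a nonzero multiple of $\vv(\lambda)$ only if $\mu=\lambda$. Let $\mathcal{U}\subset\mathbb{C}^{2n}$ be the set where all $\lambda_i$ avoid these exceptions, all $\omega_i\neq0$, and the $2n$ vectors $\vv(\lambda_i),\vv'(\lambda_i)$ together with any one $\vv''(\lambda_l)$ are independent. It is Zariski open, and nonempty by (W). The Zariski closure $\mathcal{Y}$ of the image of $\Phi$ is therefore irreducible of dimension $2n$.

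By partial fractions, the data of networks with fewer than $n$ distinct observable eigenvalues lie in finitely many polynomial families, each with fewer than $2n$ parameters. Remove from $\mathcal{Y}$ the closures of these families, the closure of $\Phi(\mathbb{C}^{2n}\setminus\mathcal{U})$, and the singular locus. Call the remainder $\mathcal{Y}^\circ$. Some nonzero polynomial, symmetric in the pairs $(\omega_i,\lambda_i)$, vanishes outside $\Phi^{-1}(\mathcal{Y}^\circ)$. It is a rational function of $(G,\cv,\x_0)$, and diagonal networks show that this function is nonzero. So the data of almost every network lie in $\mathcal{Y}^\circ$.

Suppose that $\Phi(\bm\omega,\bm\lambda)=\Phi(\bm\omega',\bm\mu)\in\mathcal{Y}^\circ$. At both points $\Phi$ is a local biholomorphism onto $\mathcal{Y}^\circ$. Hence each entry $\mu$ of $\bm\mu$ is locally a holomorphic function of $(\bm\omega,\bm\lambda)$, and $\vv(\mu),\vv'(\mu)$ lie in the tangent space $\Pi=\operatorname{span}\{\vv(\lambda_i),\vv'(\lambda_i)\}$. Write
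\[
\vv(\mu)=\sum_i\bigl(a_i\vv(\lambda_i)+b_i\vv'(\lambda_i)\bigr).
\]
Differentiating in $\lambda_i$ gives $b_i\vv''(\lambda_i)\in\Pi$, so all $b_i$ vanish identically. The same derivative now gives
\[
(\partial\mu/\partial\lambda_i)\,\vv'(\mu)\equiv a_i\vv'(\lambda_i)\pmod{\operatorname{span}\{\vv(\lambda_l)\}}.
\]
The $\vv'(\lambda_i)$ are independent modulo this span, so at most one $a_i$ is nonzero at any point. Since $\vv(\mu)\neq0$, we get $\mu=\lambda_i$ for some $i$. Thus $\bm\mu$ is a permutation of $\bm\lambda$.

(c) If $h$ is bounded, apply (a). Otherwise, by L\"uroth's theorem, the ratios generate $\mathbb{R}(\phi)$ for a rational map $\phi$ of degree at least $2$. For $\lambda$ in a dense open subset of $\mathbb{C}$, the value $\phi(\lambda)$ is not real, and there are $\mu\neq\lambda$ and $a\neq0$ with $\phi(\mu)=\phi(\lambda)$ and $p_k(\lambda)=ap_k(\mu)$ for all $k$. A pair of simple observable eigenvalues $\lambda,\bar\lambda$ can then be replaced by the different pair $\mu,\bar\mu$ without changing the output. For $n\geq2$, this applies to a nonempty open set of networks. \qed

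\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Let $\underline\rho$ and $\overline\rho$ be the lower and upper limits of $h(N)/N$. Since $\Nt(n)\leq2nd$, Lemma~\ref{lem:rank}(a) gives $\underline\rho\geq1/d$. We prove that $\underline\rho=\overline\rho$. By~\eqref{eq:hN}, this gives $\kt=2/\overline\rho\in[2,2d]$. Ranks are computed over $\mathbb{C}$.

\emph{Step 1: separating the scales.} The nonzero eigenvalues of $A+\lambda B$ are Puiseux series $z_l=b_l\lambda^{\alpha_l}(1+\varepsilon_l)$ in $1/\lambda$, with $b_l\neq0$, $\alpha_l\in\mathbb{Q}$ and $\deg\varepsilon_l<0$. The series $z_l/\lambda$ tend to eigenvalues of $B$, so $\alpha_l\leq1$. For $k\geq d$ we have $p_k=\sum_lw_l(k)z_l^k$, where $w_l$ is a polynomial in $k$ with Puiseux coefficients. Expanding $(1+\varepsilon_l)^k$ binomially shows that the coefficient of $\lambda^j$ in $p_k$ is
\[
\sum_{\alpha\in\{\alpha_l\}}c_{\alpha,\alpha k-j}(k).
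\]
Here each $c_{\alpha,\theta}(k)$ is a combination of the $b_l^k$ with coefficients polynomial in $k$, and $c_{\alpha,\theta}=0$ when $\theta$ is below a fixed constant.

Let $\cA$ be the set of positive $\alpha_l$. Define linear maps on $\mathbb{C}[\lambda]$ by
\[
L_\alpha\lambda^k=\sum_{j\geq0}c_{\alpha,\alpha k-j}(k)\lambda^j,\qquad L=\sum_{\alpha\in\cA}L_\alpha.
\]
The degree of $L\lambda^k-p_k$ is bounded. So, up to $O(1)$, $h(N)$ is the rank of $L$ on the polynomials of degree less than $N$. In particular, $\cA\neq\emptyset$.

\emph{Step 2: a division ring.} Choose $M_0\geq1$ such that the $b_l^{M_0}$ generate a torsion-free group $\Lambda$. Let $\cE$ be the ring spanned by the functions $t\mapsto t^sb^t$ on $\mathbb{Z}$, with $s\in\mathbb{N}$ and $b\in\Lambda$. The Skolem--Mahler--Lech theorem \citep{Lech53} implies that a nonzero exponential polynomial has finitely many integer zeros if no ratio of two distinct bases is a root of unity. This applies to all nonzero elements of $\cE$, which is therefore a domain. Let $\cE_m$ be the ring of fractions whose denominator has no integer zero $t\geq m$.

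Let $\mathbb{D}$ be the set of formal series $X=\sum_{i\geq i_0}a_i(t)S^i$, $i_0\in\mathbb{Z}$, whose coefficients all lie in one $\cE_m$, with $m\in\mathbb{N}$ depending on $X$. It is a ring under the rule $Sa(t)=a(t+1)S$. It is a division ring. Indeed, after increasing $m$, a nonzero $X$ has the form $a(1-Y)S^{i_0}$, where $a$ is a unit of $\cE_m$ and $Y$ involves only positive powers of $S$. The series $\sum_lY^l$ then has its coefficients in $\cE_m$.

Regard $X$ as an $\mathbb{N}\times\mathbb{N}$ matrix, with entries $X(t,u)=a_{u-t}(t)$ in the rows $t\geq m$ and zeros in the other rows. Each column is finitely supported. Sums and products in $\mathbb{D}$ agree with those of the matrices outside finitely many rows.

\emph{Step 3: a finite model of $L$.} Let $\cF\subset\mathbb{Q}_{>0}$ be finite. Choose a positive integer $M$ such that $Mg\in M_0\mathbb{N}$ for all $g\in\cF\cup\cA\cF$. Fix $g\in\cF$, $\alpha\in\cA$, $0\leq r<Mg$ and $0\leq r'<M\alpha g$. Consider the entries of $L_\alpha$ in the rows $j=M\alpha gt+r'$ and the columns $k=Mg(t+i)+r$. Since $\alpha k-j=M\alpha gi+\alpha r-r'$ does not depend on $t$, these entries form an element of $\mathbb{D}$. Together, these elements define a map of right $\mathbb{D}$-vector spaces
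\[
\tilde L_\cF\colon\bigoplus_{g\in\cF}\mathbb{D}^{Mg}\to\bigoplus_{g'\in\cA\cF}\mathbb{D}^{Mg'},
\]
whose block from $g$ to $\alpha g$ comes from $L_\alpha$. For a vector $\X=(X_{g,r})$ in either space and $u\in\mathbb{N}$, put
\[
\X[u]\coloneqq\sum_{g,r,t}X_{g,r}(t,u)\lambda^{Mgt+r}.
\]
By Step 2, for each $\X$ in the domain,
\begin{equation}\label{eq:intertwine}
\deg\bigl(L(\X[u])-(\tilde L_\cF\X)[u]\bigr)\ \text{is bounded above in }u.
\end{equation}

For $\X\neq0$, take the largest $g$ for which some $X_{g,r}$ is nonzero. Take the least $i$ for which $S^i$ occurs in some $X_{g,r}$, and then the largest such $r$. Call $(g,r)$ the \emph{pivot} of $\X$, and $g$ its scale. A nonzero coefficient has finitely many zeros, so
\begin{equation}\label{eq:pivot}
\deg\X[u]=Mg(u-i)+r\quad\text{for all large }u.
\end{equation}
A subspace of dimension $w$ contains vectors with at least $w$ different pivots. To see this, take any nonzero vector in it, pass to the hyperplane on which its pivot coordinate vanishes, and use induction.

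\emph{Step 4: the kernel.} Suppose that $\ker\tilde L_\cF$ has $w_g$ pivots of scale $g$. By~\eqref{eq:intertwine} and~\eqref{eq:pivot}, every large integer in $w_g$ residue classes modulo $Mg$ is the degree of a polynomial that $L$ maps into a fixed finite-dimensional space. Hence
\begin{equation}\label{eq:ker}
h(N)\leq\Bigl(1-\frac{w_g}{Mg}\Bigr)N+O(1).
\end{equation}
Thus $w_g\leq(1-\overline\rho)Mg$. Summing over $g$ and using rank and nullity, we obtain
\begin{equation}\label{eq:lower}
\rk\tilde L_\cF\geq\overline\rho M\sum_{g\in\cF}g.
\end{equation}

\emph{Step 5: the image.} For $x>0$, let $\iota(x)$ be the supremum of the densities of the periodic sets $\mathcal{J}\subset\mathbb{N}$ such that every large $j\in\mathcal{J}$ equals $\deg Lq$ for some $q$ with $\deg q\leq j/x+O(1)$. This function is nonincreasing and vanishes for $x>1$. For $0\leq x'<x$, at least $(\iota(x)(x-x')-o(1))N$ integers in $(x'N,xN]$ are degrees of polynomials $Lq$ with $\deg q<N$. Polynomials of different degrees are independent, so Riemann sums give
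\begin{equation}\label{eq:iota}
\underline\rho\geq\int_0^\infty\iota(x)\,dx.
\end{equation}
Suppose that $\cF\subset(0,T]$ and that $\tilde L_\cF\X$ has pivot $(g',r)$. We have $\deg\X[u]\leq MTu+O(1)$. By~\eqref{eq:intertwine} and~\eqref{eq:pivot}, every large $j\equiv r\pmod{Mg'}$ therefore satisfies
\begin{equation}\label{eq:image}
j=\deg Lq\ \text{ for some $q$ with }\deg q\leq jT/g'+O(1).
\end{equation}
So the image has at most $Mg'\iota(g'/T)$ pivots of scale $g'$, and
\begin{equation}\label{eq:upper}
\rk\tilde L_\cF\leq M\sum_{g'\in\cA\cF}g'\iota(g'/T).
\end{equation}

\emph{Step 6: averaging.} Let $\cF$ be any finite subset of $\mathbb{Q}_{>0}$. Applying~\eqref{eq:lower} and~\eqref{eq:upper} to $\cF\cap(0,T]$ gives, for every $T>0$,
\[
\overline\rho\sum_{g\in\cF,\;g\leq T}g\leq\sum_{g'\in\cA\cF}g'\iota(g'/T).
\]
Integrate against $T^{-2}dT$ over $(0,\infty)$. With~\eqref{eq:iota}, the result is
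\[
\overline\rho\,|\cF|\leq|\cA\cF|\int_0^\infty\iota(x)\,dx\leq\underline\rho\,|\cA\cF|.
\]
The multiplicative group generated by $\cA$ is free abelian of finite rank. Along large boxes $\cF$ in this group, $|\cA\cF|/|\cF|\to1$. Hence $\overline\rho\leq\underline\rho$, and the limit exists.

\emph{Case (a).} Here $B$ has $\rk B$ nonzero eigenvalues, so $\rk B$ of the $\alpha_l$ equal $1$, counted with multiplicity. The sum of all positive $\alpha_l$, with multiplicity, is the degree in $\lambda$ of a coefficient of the characteristic polynomial of $A+\lambda B$. Every minor of $A+\lambda B$ has degree at most $\rk B$. Hence $\cA=\{1\}$. Take $\cF=\{1\}$, $T=1$ and $w=\rk\tilde L_\cF$. Then~\eqref{eq:ker} and~\eqref{eq:image} give $h(N)=wN/M+O(1)$, and~\eqref{eq:hN} finishes the proof.

\emph{Case (b).} Put $R=(I_d-xA)^{-1}$. For $j\geq1$, the coefficient of $\lambda^j$ in $\sum_kp_kx^k$ is
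\[
x(\boldg^\intercal R\mathbf{u})(x\mathbf{w}^\intercal R\mathbf{u})^{j-1}(\mathbf{w}^\intercal R\boldb).
\]
No factor is zero, because $h$ is unbounded. The order of this series in $x$ is therefore $rj+r_0$ for a constant $r_0$. So $\lambda^j$ first occurs in $p_{rj+r_0}$, which has degree $j$. Hence $h(N)=N/r+O(1)$. \qed

\subsection{Agents and Counter Machines}\label{app:tools}

Call a partial map $f$ from $\mathbb{N}$ to $\mathbb{N}$ \emph{piecewise affine} if there is a modulus such that, on each residue class and apart from finitely many points, $f$ is either undefined or affine.

\begin{lem}\label{lem:real}
Let $W=U/V$ with $U,V\in\mathbb{Z}[x,y]$ and $V(0,0)=1$. Then some agent with integer entries satisfies $\sum_kp_k(\lambda)x^k=W(x,\lambda x)$. The generating function has this form whenever $p_k=\sum_lm_l\lambda^{f_l(k)}$ for finitely many integers $m_l$ and piecewise affine maps with $f_l(k)\leq k$, undefined terms being omitted.
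\end{lem}
\begin{pf}
By Sch\"utzenberger's theorem \citep[Chapter~1]{Berstel11}, the series $\boldg^\intercal(I-xA-yB)^{-1}\boldb$ with integer entries include the integer polynomials. They are closed under sums, products, and $Z\mapsto(1-Z)^{-1}$ for $Z$ without constant term. So they include $W$. In the second assertion, the generating function is an integer combination of finitely many monomials $x^{r-b}y^b$ and series
\[
\sum_{t\geq0}x^{Mt+r}\lambda^{at+b}=\frac{x^{r-b}y^b}{1-x^{M-a}y^a},
\]
where $y=\lambda x$, $0\leq a\leq M$ and $0\leq b\leq r$. \qed
\end{pf}

A \emph{counter machine} has finitely many states and finitely many counters with values in $\mathbb{N}$. A step is determined by the state and by which counters are zero. It sets a new state and changes at most one counter by $\pm1$. Counter machines simulate Turing machines \citep{Minsky67}.

Attach a different prime to each counter, and let $P$ be the product of these primes. A positive integer $g$ represents the counter values given by the exponents of these primes in $g$. A step then multiplies $g$ by a rational number $\phi$ that depends only on the state and on $g\bmod P$. The part of $g$ coprime to $P$ is unchanged and has no effect on the run.

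\subsection{Proof of Theorem~\ref{thm:pi}}\label{app:pi}

For $\kappa=2$ take $p_k=\lambda^k$. Otherwise put $\theta=2/\kappa\in(0,1)$. By~\eqref{eq:hN}, we need an informative agent with $h(N)/N\to\theta$.

Let $a_m$ be log-space computable integers with $|a_m-2^m\theta|\leq1$. Put $\delta_m=a_m-2a_{m-1}+3\in\{0,\ldots,6\}$. Then
\[
\epsilon_s\coloneqq\sum_{m>s}\delta_m2^{-m}=\theta-(a_s-3)2^{-s},
\]
so $0\leq\epsilon_s\leq6\cdot2^{-s}$ and $\theta-\epsilon_s$ is rational.

\emph{The machine.} A log-space decision procedure on unary input $m$ can be carried out by a counter machine whose counters are $O(m)$ \citep{Fischer68}: the work tape is cut into a bounded number of pieces, each encoded by integers of size $O(m)$. So there is a counter machine $\mathcal{M}$ with the following properties. It receives $m\geq1$ in a counter and $\ell\in\{0,\ldots,5\}$ in its initial state. It halts in a \emph{keep} state if $\ell<\delta_m$, and in a \emph{drop} state otherwise. Its final configuration records $m$ and $\ell$. Its counters never exceed $c(m+1)$, for a constant $c\geq1$. Attach odd primes to its counters, let $P$ be their product, and choose an integer $K$ with $P^{c/K}\leq\sqrt2$.

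Define a machine $\mathcal{M}_s$ as follows. It stores each counter value $x$ of $\mathcal{M}$ as $\lfloor x/K\rfloor$ and keeps $x\bmod K$ in its state. It receives $m\geq0$ in an extra counter, attached to the prime $2$. It moves $m$ unit by unit to the input counter of $\mathcal{M}$, adds $s+1$, and runs $\mathcal{M}$. This takes $Q=O(s)$ states. Number them $0,\ldots,Q-1$ so that the initial state for $\ell$ has number $\ell$. Encode a state $a$ and an integer $g\geq1$ by $v=Qg+a$. One step is a piecewise affine map $f$, defined on the nonhalting codes, with $f(v)\leq2Pv$.

Let $g_1<g_2<\cdots$ be the positive integers coprime to $P$. The map $i\mapsto g_i$ is piecewise affine, and $g_i\leq Pi$. Consider the run from $v_{i,\ell}=Qg_i+\ell$, and let $2^m$ be the largest power of $2$ dividing $g_i$. During the transfer, $g$ stays at most $g_i$. Afterwards,
\[
g\leq g_i2^{-m}P^{c(m+s+2)/K}\leq2^{s/2+1}g_i.
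\]
The run halts in a keep state exactly when $\ell<\delta_{m+s+1}$. Different pairs $(i,\ell)$ lead to different final codes, since the final code determines $m$, $\ell$ and $g_i/2^m$.

Fix a power of two $M$ with $1/M<\theta<1-7/M$. Since $Q=O(s)$, we can fix $s$ so large that $2^s\geq12M$ and
\begin{equation}\label{eq:early}
2PMv<2^si\quad\text{for every code $v$ on the run from }v_{i,\ell},
\end{equation}
for all $i$ and $\ell$.

\emph{The agent.} For a code $v$, write $e_v=\lambda^{Mv}$. Put $\psi_v=e_v-2e_{f(v)}$ if $v$ is nonhalting, and $\psi_v=e_v$ if it is halting. Define
\begin{align*}
p_0&=1,\quad p_1=\lambda,\\
p_{2PMv}&=\psi_v&&\text{if $v$ is not a keep code},\\
p_{2^si+\ell+1}&=e_{v_{i,\ell}}&&\text{for }i\geq1,\ 0\leq\ell\leq5,\\
p_k&=\lambda^k&&\text{for }k\in\mathcal{J},
\end{align*}
and let all other $p_k$ be zero. The indices in the second line have a rational density $\eta\leq1/(2M)$. The set $\mathcal{J}$ is any periodic set of density $\theta-\epsilon_s-\eta$ that avoids the residues $0,\ldots,6$ modulo $M$. It exists because this density is a rational number in $(0,1-7/M)$. The four lines use disjoint indices, and all exponents in $p_k$ are at most $k$. By Lemma~\ref{lem:real}, these polynomials come from an integer agent.

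\emph{The rank.} The $\psi_v$, over all codes $v$, are linearly independent. Otherwise they would satisfy a relation with coprime integer coefficients, which is impossible because $\psi_v\equiv e_v\pmod2$.

Suppose that the run from $v_{i,\ell}$ halts at $v^*$ after $t$ steps. Then $e_{v_{i,\ell}}$ equals $2^t\psi_{v^*}$ plus a combination of the $\psi_v$ at the earlier codes of the run. If $v^*$ is a drop code, then~\eqref{eq:early} shows that $p_{2^si+\ell+1}$ lies in the span of the preceding $p_k$.

Discard these polynomials. The remaining nonzero $p_k$ are independent. Indeed, each one left in the third line introduces its own $\psi_{v^*}$, which is absent from the second line. The first and fourth lines use distinct monomials that are not of the form $e_v$.

The indices $i$ with a given value of $m$ have density $2^{-m-1}$. So the indices left in the third line have density
\[
2^{-s}\sum_{m\geq0}2^{-m-1}\delta_{m+s+1}=\epsilon_s.
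\]
Hence $h(N)/N\to\eta+\epsilon_s+(\theta-\epsilon_s-\eta)=\theta$. Since also $p_1/p_0=\lambda$, the agent is informative. \qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

A series $F\in z^{-1}\mathbb{R}[[z^{-1}]]$ that is not rational has a continued fraction $[0;a_1,a_2,\ldots]$ with nonconstant polynomials $a_i$. Its convergents $U_i/V_i$ have denominators of degree $D_i=\sum_{l\leq i}\deg a_l$, and they satisfy
\[
U_iV_{i-1}-U_{i-1}V_i=\pm1,\qquad\deg(V_iF-U_i)=-D_{i+1}.
\]
If a rational function $R$ has denominator of degree less than $D_{i+1}$, then
\begin{equation}\label{eq:best}
\deg(F-R)\geq-D_i-D_{i+1}.
\end{equation}
This is an equality for $R=U_i/V_i$. For any other such $R$, it follows from $\deg(R-U_i/V_i)>-D_i-D_{i+1}$.

\emph{Part (a).} Choose a real sequence $\sigma\neq0$ with $\langle\sigma,p_k\rangle=0$ for all $k$. If $F_\sigma$ is rational, it belongs to a network that has observable eigenvalues and zero output, and $\ka=\infty$. Otherwise, for real $t$, the reduced fraction
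\[
R=\frac{U_i+tU_{i-1}}{V_i+tV_{i-1}}
\]
satisfies $\deg(F_\sigma-R)\leq-2D_i$. Its denominator is squarefree for all but finitely many $t$. Split it into two real factors of degree at most $n=\lfloor D_i/2\rfloor+1$. Partial fractions give $R=R_1-R_2$, where $R_1$ and $R_2$ belong to networks of size $n$ with different observable eigenvalues. By~\eqref{eq:y}, their first $2D_i-1$ samples agree. Hence $\Na(n)\geq2D_i\geq4n-4$, for infinitely many $n$.

\emph{Necessity in (b).} Since $\Na$ is nondecreasing, it is finite everywhere if $\ka$ is finite. For an agent with rational entries and given $n$ and $N$, the inequality $\Na(n)\leq N$ is a first-order statement about the real field. It is therefore decidable \citep{Tarski51}, and $\Na(n)/n$ is a computable sequence.

Sufficiency and part (c) rest on the following lemma.

\begin{lem}\label{lem:sparse}
Let $f$ be piecewise affine and undefined at $0$, with $f(v)>v$ wherever it is defined. Let $\mathcal{V}$ be a finite nonempty set of positive integers whose forward orbits are infinite and pairwise disjoint. List $0$ and the points of these orbits as $n_0-1<n_1-1<\cdots$. Suppose that $n_{t+1}>2n_t$ for all $t$ and that $\mu=\limsup n_{t+1}/n_t$ is finite. Then there is an agent with $\ka=2\mu$ and with the properties in Theorem~\ref{thm:all}(c).
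\end{lem}
\begin{pf}
Put $q_0=0$ and, for $k\geq1$,
\[
q_k=\lambda^k-\sum_{v\colon f(v)=k}\lambda^v-\mathbf{1}_{\mathcal{V}}(k).
\]
The indicator sequence $\chi$ of $\{n_t-1\}$ satisfies $\langle\chi,q_k\rangle=0$ for all $k$. Each affine piece of $f$ has a piecewise affine inverse, so $\sum_kq_kx^k=W(x,\lambda x)$ with $W$ as in Lemma~\ref{lem:real}. Apply that lemma to $(1-y^2)^{-1}+yW(x^2,y^2-x^2)$. We obtain an integer agent with
\[
p_{2k}=\lambda^{2k},\qquad p_{2k+1}=\lambda q_k(\lambda^2-1).
\]
Here $p_1=0$, and every other $p_k$ is monic of degree $k$. So the agent is lossy, and $\boldg^\intercal B^k\boldb=1$ for $k\neq1$. The ratios of $p_0,p_2,p_3$ generate $\mathbb{R}(\lambda)$, so Lemma~\ref{lem:rank}(b) gives $\Nt(n)\leq2n+2$.

Define $\sigma$ by $F_\sigma=\sum_t(z^2-1)^{-n_t}$. The pairing $\langle\sigma,p\rangle$ is the coefficient of $z^{-1}$ in $p(z)F_\sigma(z)$, which vanishes for even $p$. For an integer $m$, the coefficient of $z^{-1}$ in $z(z^2-1)^m$ is $1$ if $m=-1$ and $0$ otherwise. Hence $\langle\sigma,p_{2k+1}\rangle=\langle\chi,q_k\rangle=0$. Moreover $\sigma_1=1$, and $h(N)=N-1$ for $N\geq2$. So two networks have the same first $N\geq2$ samples if and only if the difference of their first $N$ moments is a multiple of $(\sigma_j)_{j<N}$.

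For the lower bound, let $R_t=\sum_{s\leq t}(z^2-1)^{-n_s}$. This is a difference of the series of two networks of size $n_t$. One has only the observable eigenvalue $1$, and the other only $-1$. Since $\deg(F_\sigma-R_t)=-2n_{t+1}$, we get $\Na(n_t)\geq2n_{t+1}$. Thus $\ka\geq2\mu$.

For the upper bound we use the folding lemma \citep{Poorten92}: if $U/V$ is the last convergent of $[0;a_1,\ldots,a_m]$, then
\[
\frac UV+\frac{(-1)^m}{aV^2}=[0;a_1,\ldots,a_m,a,-a_m,\ldots,-a_1].
\]
The reduced denominator of $R_t$ is $(z^2-1)^{n_t}$. So $R_{t+1}$ arises from $R_t$ by a fold with $\deg a=2(n_{t+1}-2n_t)>0$, starting from $R_0=[0;z^2-1]$. Therefore each partial quotient $a_{i+1}$ of $F_\sigma$ either has degree $2$, or has degree $2(n_{t+1}-2n_t)$ for some $t$ with $2n_t\leq D_i$. It follows that
\[
D_i+D_{i+1}=2D_i+\deg a_{i+1}\leq(\mu+o(1))D_i.
\]
Let $D_i\leq2n<D_{i+1}$, and suppose that two networks of size $n$ share $N=D_i+D_{i+1}$ samples. The difference of their series has denominator of degree at most $2n$. By~\eqref{eq:best}, it cannot agree with a nonzero multiple of $F_\sigma$ in the first $N$ coefficients. So the first $N>2n$ moments agree, and the series are equal. Thus $\Na(n)\leq D_i+D_{i+1}\leq(2\mu+o(1))n$.

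Finally, all $D_i$ are even. Taking $2n=D_{i+1}-2$ gives $\Na(n)\leq4n+2$ infinitely often. \qed
\end{pf}

It remains to construct $f$ and $\mathcal{V}$ with $\mu=\kappa/2$. For $\mu=2$, take $f(v)=2v+2$ for $v\geq1$, and $\mathcal{V}=\{2\}$. Now let $\mu>2$ be the upper limit of a computable sequence of rationals $r_1,r_2,\ldots$. We use two orbits that run the same program, and let the program steer the ratio between them.

Choose rationals $u$, $\rho>1$ and $\xi_0$ with
\[
2\rho<u,\qquad u\rho^3<\mu,\qquad\xi_0<\mu<\rho\xi_0.
\]
After truncation we may assume that $r_i\in[\xi_0,\rho\xi_0]$. Choose rationals $\eta_+\in(1,\rho)$ and $\eta_-\in(1/\rho,1)$ with $\log\eta_+/\log\eta_-$ irrational.

\emph{Steering.} Start from $\xi=\xi_0$ and proceed in stages $i=1,2,\ldots$. A move in stage $i$ multiplies $\xi$ by $\eta_+$ if $\xi\eta_+\leq r_i$, and by $\eta_-$ otherwise. The stage ends after the first move that results in $r_i-1/i<\xi\leq r_i$.

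Every stage ends. Indeed, $\xi$ moves monotonically into $(r_i\eta_-/\eta_+,r_i]$, and on this interval the rule is an irrational rotation of $\log\xi$. Throughout the process,
\[
\xi_0\rho^{-2}\leq\xi\leq\xi_0\rho,
\]
so $\xi>u$. In stage $i\geq2$ we have $\xi\leq\max(r_{i-1},r_i)$. Hence the values of $\xi$ have upper limit $\mu$.

The sequence of moves is computable. So there is a counter machine whose instructions carry marks $\eta\in\{1,\eta_+,\eta_-\}$, and whose run from zero counters is infinite and has this sequence as its marks other than $1$. Let $\xi_t$ be $\xi_0$ times the product of the first $t$ marks. Attach to the counters primes that divide no numerator or denominator of $\xi_0$ and $\eta_\pm$, and let $P$ be their product.

\emph{The two orbits.} The positive integers $b$ that are coprime to $P$ and make $b\eta_\pm$ integers have bounded gaps. So, for a large $J$, we can assign to each instruction, with factor $\phi$, such an integer $b$ with
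\[
u^{J+1}\xi_0\leq\phi b\leq\rho u^{J+1}\xi_0.
\]
Choose positive integers $w_i=w_0u^i$ for $0\leq i\leq J$, and put $w_*=w_J$. Number the pairs $(a,i)$, where $a$ is a state and $i\in\{0,\ldots,J,*\}$, by $\#(a,i)\in\{0,\ldots,Q-1\}$. Encode $(a,i,g)$, for $g\geq1$, by $Qw_ig+\#(a,i)$. Suppose that the instruction selected by $a$ and $g\bmod P$ has next state $a'$ and data $\phi,b,\eta$. Let $f$ act on the codes by
\begin{align*}
(a,i,g)&\mapsto(a,i+1,g)\qquad(0\leq i<J),\\
(a,J,g)&\mapsto(a',0,\phi bg),\\
(a,*,g)&\mapsto(a',*,\phi b\eta g).
\end{align*}
This map is piecewise affine. It more than doubles $w_ig$, so $f(v)>v$.

Let $a_0$ be the initial state, and let $g_0$ be a large integer coprime to $P$ with $\xi_0g_0\in\mathbb{N}$. Let $\mathcal{V}$ consist of the codes of $(a_0,0,g_0)$ and $(a_0,*,\xi_0g_0)$. Since $b$ and $b\eta$ are integers coprime to $P$, both orbits execute the run from zero counters. After $t$ instructions their third entries are $g_t$ and $\xi_tg_t$, where $g_{t+1}=\phi bg_t$. The values of $w_ig$ on the two orbits interlace as
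\[
w_0g_t<\cdots<w_Jg_t<w_J\xi_tg_t<w_0g_{t+1}<\cdots.
\]
The successive ratios are $u$ (repeated $J$ times), then $\xi_t$, and then $\phi b/(u^J\xi_t)\in[u/\rho,u\rho^3]$. All of them are at least $u/\rho>2$, and their upper limit is $\mu$. In particular, the orbits are disjoint.

Each code $v$ satisfies $Qw_ig<v+1\leq Q(w_ig+1)$. So, for large $g_0$, all ratios $n_{t+1}/n_t$ exceed $2$, and their upper limit is also $\mu$. Lemma~\ref{lem:sparse} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:undec}}\label{app:undec}

Given a Turing machine, put $\theta=1/2+2^{-2^{t+1}}$ if it halts after $t\geq0$ steps, and $\theta=1/2$ if it never halts. To approximate $\theta$ within $2^{-m}$, it suffices to simulate $\lceil\log_2m\rceil$ steps. This gives an explicit algorithm with an explicit logarithmic space bound. From these data the construction in Appendix~\ref{app:pi} is effective, with $M=32$. The resulting agent has $\kt=4$ if and only if the machine never halts.

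Given a counter machine with $Q$ states, use the codes $Qg+a$. Let $f$ perform one step and also multiply $g$ by a prime $b>5P$. Let $\mathcal{V}$ consist of the code of the initial state with $g=b$, and form the informative agent in the proof of Lemma~\ref{lem:sparse}. If the run from zero counters is infinite, then the lemma applies and $\ka$ is finite. If it halts, then the sum defining $F_\sigma$ is finite. It is then the series of a network that has observable eigenvalues and zero output, so $\ka=\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:ct}}\label{app:ct}

We have $y(t)=\cv^\intercal f_t(G)\x_0$, where $f_t(\lambda)=\sum_lp_l(\lambda)t^l/l!$. Fix $n$. Since $h$ is unbounded, there are points $\mu_1,\ldots,\mu_{2n}$ for which the entire functions $t\mapsto f_t(\mu_i)$ are linearly independent. Their span has a basis with vanishing orders $l_1<\cdots<l_{2n}$ at $t=0$. Hence, for some $C\neq0$ and with $1\leq k,i\leq2n$,
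\[
\det\bigl[f_{k\tau}(\mu_i)\bigr]=C\tau^{\sum_il_i}\bigl(\det[k^{l_i}]+O(\tau)\bigr).
\]
The generalized Vandermonde determinant on the right is nonzero. So the left side is a nonzero entire function of $\tau$. Exclude its zeros, for every $n$.

For the remaining $\tau$, the entries of $\vv=(f_\tau,\ldots,f_{2n\tau})$ are linearly independent. By (W), the determinant of the vectors $\vv(\lambda_i),\vv'(\lambda_i)$, $i\leq n$, is a nonzero symmetric entire function of the eigenvalues. It is thus a nonzero analytic function of $G$. For almost every network this determinant is nonzero, the eigenvalues are simple, and all weights $\omega_i$ are nonzero. The map $\Phi$ of Appendix~\ref{app:rank}, formed with this $\vv$, is then locally injective. Since $(\bm\omega,\bm\lambda)$ depends continuously on the network near such a point, the claim follows. \qed

\end{document}
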